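# Classification by ReLU Networks of Input Width: Constant or Linear Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2022) showed that finite data separated by a convex polytope of $\mathbb R^n$ can be classified by a ReLU network with $n$ units per layer, at a depth independent of the number of points. This paper determines all regions with that property. They are the *peelable* regions: those that finitely many successive half-space cuts divide into pieces, in each of which the boundary lies on finitely many hyperplanes parallel to one line. For every other region, the worst-case depth for $N$ points is $\Theta(N)$, so no intermediate growth occurs. We obtain the corresponding classification at every fixed width $w\ge2$. The main step is a finiteness theorem for the limit of an iteration of convex hulls and intersections, which also makes peelability decidable for rational polyhedral regions. Among simple polygons in general position, every pentagon needs only constant depth at width two, while a three-pointed star with six edges needs linear depth.

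## 1 Introduction

A ReLU network whose width equals its input dimension $n$ is severely restricted on continuous domains. It is not a uniform approximator (Hanin & Sellke, 2017; Johnson, 2019), its decision regions are unbounded (Beise et al., 2021), and it cannot separate linked classes (Ren & Lim, 2026). On finite data these restrictions disappear, at a cost in depth. Width two and depth $O(N)$ classify any $N$ points (Hernández & Zuazua, 2024), and a linear number of parameters is necessary for arbitrary points and labels (Sontag, 1997; see also Siegel, 2023).

Theorem 8 of Huang (2022) lies between these two situations. If the classes lie inside and outside a convex polytope with $d$ facets, then $d-1$ hidden layers of width $n$ suffice, however many points there are and however close they come to the boundary. The network changes with the data, but its architecture does not. This suggests a question: **which regions can replace the convex polytope, and what depth do the others require?**

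The closest construction is that of Kim et al. (2024). To prove $L^p$ universality at width $n$, they remove small pieces of a cube by half-space cuts and collapse most of each piece to a point. We use their projection layer and this idea of successive cuts. With one additional unit per layer, Anonymous (2026) represents Cartesian partitions off a set of arbitrarily small measure, at a depth independent of that measure. Lee et al. (2024) use polytope covers of the data to bound width at small depth. To our knowledge, no earlier work characterizes the regions of bounded depth or shows that the only other possibility is linear depth.

### 1.1 Arrangements and Contributions

Section 2 defines peelable regions and states the classification at width $n$ (theorem 1) and at every width (theorem 2). Section 3 constructs networks of bounded depth (theorem 3).

Section 4 studies a greedy peeling procedure. When it does not stop, its limit still has a finite description (theorem 4), which gives a certificate of nontermination (theorem 5). Section 5 turns the certificate into a linear lower bound (theorem 6), proves theorems 1 and 2, and deduces decidability (corollary 1).

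Section 6 reduces the depth in Huang's theorem from $d-1$ to $\lceil (d-1)/(n-1)\rceil$ (proposition 3) and gives an explicit criterion for polygons (theorem 7). Section 7 is a discussion.

### 1.2 Notes and Notations

1. Throughout, $n\ge2$ and $\sigma(s)=\max(0,s)$. As in Huang (2022), $n^{(1)}w^{(L)}1^{(1)}$ denotes a network with $n$ inputs, $L$ hidden layers of $w$ ReLUs, and one output. Our output is affine. Adding units or layers never reduces what can be computed.
2. The linear part of an affine function $a$ is $\dot a$. A hyperplane $\{a=0\}$ is parallel to $v$ if $\dot a(v)=0$.
3. An open polyhedron is a set on which finitely many nonzero affine functions are positive. This includes $\mathbb R^n$ and $\emptyset$.
4. Cones are convex and contain $0$. The dual $C^*$ consists of the linear functionals nonnegative on $C$. We use standard convexity facts from Rockafellar (1970) and standard properties of semialgebraic dimension from Bochnak et al. (1998).
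5. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the region, the dimension and the width, unless stated otherwise.

## 2 Depth of a Region

### 2.1 Model Description

**Definition 1.** A *region* is a set $P\subset\mathbb R^n$ equal to the interior of its closure. Write $\Gamma=\partial P$. A *data set* is a finite subset of $\mathbb R^n\setminus\Gamma$. Its points in $P$ are $*$-points and the others are $o$-points. A network *classifies* it if the output is positive on the $*$-points and negative on the $o$-points. Let $L_w(P,N)$ be the least $L\geq1$ such that every data set of at most $N$ points is classified by some network $n^{(1)}w^{(L)}1^{(1)}$.

Every neighbourhood of a point of $\Gamma$ meets both $P$ and its exterior. A small translation of a data set preserves its labels and can be absorbed in the first layer. In constructions we may therefore assume that the data avoid any prescribed finite family of hyperplanes.

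**Definition 2.** A region is *peelable* if there are nonzero affine functions $\ell_1,\dots,\ell_J$, with $\ell_J\equiv-1$, and nonzero vectors $v_1,\dots,v_J$ with the following property. For each $j$, the part of $\Gamma$ in

$$R_j=\{\ell_1>0,\dots,\ell_{j-1}>0,\ \ell_j<0\}\tag{2.1}$$

is covered by finitely many hyperplanes parallel to $v_j$.

For example, a convex polytope is peeled by cutting along its facets.

**Definition 3.** A region is *polyhedral* if finitely many hyperplanes cover $\Gamma$. Fix a minimal such family. Each open chamber of this arrangement lies in $P$ or in its exterior. A *wall* is a relatively open $(n-1)$-dimensional face between chambers of different kinds. The *rank* $\rho$ is the dimension of the span of the normals of the hyperplanes.

A ball remains connected after faces of dimension at most $n-2$ are removed. Hence $\Gamma$ is the closure of the union of the walls, and each hyperplane in the minimal family contains a wall. Also, $P$ is the interior of the closure of a union of chambers. Thus in suitable coordinates $P=P'\times\mathbb R^{n-\rho}$, and we call $P'$ its *base*.

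### 2.2 Main Results

**Theorem 1.** *Let $P\subset\mathbb R^n$ be a region. If $P$ is peelable, then $L_n(P,N)$ is bounded as $N\to\infty$. Otherwise $L_n(P,N)=\Theta(N)$.*

**Theorem 2.** *For every region $P$ and every $w\ge2$, the depth $L_w(P,N)$ is either bounded or $\Theta(N)$. It is bounded exactly when $P$ is polyhedral and either $w>\rho$, or $w=\rho$ and the base of $P$ is peelable.*

**Remark.** Appending the units $\sigma(f)$ and $\sigma(-f)$ to a classifier $f$ makes the interpolation matrix of the last hidden layer block diagonal, with one block per class. Conversely, that form yields a classifier. The theorems therefore also decide when this form, the target of the sparse-matrix principle of Huang (2022), is attainable at bounded depth.

## 3 Construction of Solutions

### 3.1 Preliminaries

A *push* is a map $x\mapsto x-\sigma(m(x))v$, where $m$ is affine and $\dot m(v)=1$. It fixes $\{m\le0\}$ and projects the other half-space onto $\{m=0\}$ along $v$.

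**Lemma 1** (Kim et al., 2024). *On a finite subset of $\mathbb R^n$, a push is computed by one layer of $n$ units followed by an affine map.*

*Proof.* Choose affine coordinates $(-m,\xi_2,\dots,\xi_n)$ with $\dot\xi_i(v)=0$ and $\xi_i>0$ on the set. The push applies $\sigma$ to each coordinate. ∎

The affine map can be absorbed in the next layer, so each push costs one hidden layer.

A *block* is a map $y\mapsto y+\sigma(a(y))u$, with $a$ affine and $u$ arbitrary. These are the one-unit residual blocks of Lin & Jegelka (2018). The next lemma runs a block inside a hyperplane without disturbing the data below it.

**Lemma 2.** *Use coordinates $(y,t)\in\mathbb R^k\times\mathbb R$. Let $Y\subset\{t=c\}$ and $X\subset\{t<c\}$ be finite, and let $\beta$ be a block on $\mathbb R^k$. There are two pushes whose composition fixes $X$ and sends each $(y,c)\in Y$ to $(\beta(y),c')$, for a common $c'$ with $X\subset\{t<c'\}$.*

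*Proof.* Assume $c=0$ and $t\le-\eta<0$ on $X$. Write $\beta(y)=y+\sigma(a(y))u$. For the first push take

$$m(y,t)=a(y)+\lambda t,\qquad v=\Big(-u,\ \frac{1+\dot a(u)}{\lambda}\Big).$$

Then $\dot m(v)=1$. For large $\lambda$, the push fixes $X$ and sends $(y,0)\in Y$ to a point with first component $\beta(y)$ and height greater than $-\eta/2$. For the second push take $m=t+\eta/2$ and $v=(0,1)$. ∎

**Lemma 3.** *Let $Y\subset\mathbb R^k$ be a finite labelled set. Suppose the affine functions $a_1,\dots,a_d$ are nonzero at every point of $Y$, and their signs determine the label on $Y$. If $q$ sign vectors occur, then at most $4q+k$ blocks send all $*$-points to one point and all $o$-points to a different point.*

*Proof.* **Part 1. Separating the sign classes.** Discard constant functions. After changing signs, choose $u$ with $\dot a_i(u)>0$ for all $i$. Choose a linear $\tau$ with $\tau(u)>0$. Lengthen $u$ until

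$$a_i(y-u)<0<a_i(y+u),\qquad \tau(y+u)>\tau(y')\qquad(y,y'\in Y).\tag{3.1}$$

We maintain a partition $Y=Y_0\cup\dots\cup Y_r$ into unions of sign classes, with $Y_j$ moved to $Y_j+ju$. Initially $r=0$.

Suppose $a_i$ takes both signs on $Y_j$. By (3.1), the function $a(x)=a_i(x-ju)$ is negative on all earlier groups and positive on all later ones. Put $\alpha=\dot a(u)>0$, and choose $\varepsilon>0$ smaller than $|a|$ at every current point. Apply successively

$$x\mapsto x+\frac{\sigma(a(x))}{\varepsilon}u,\qquad x\mapsto x-\frac{\sigma(a(x)-\varepsilon-\alpha)}{\varepsilon+\alpha}u.$$

The composition fixes points with $a<0$ and adds $u$ to points with $a>\varepsilon$. It thus splits $Y_j$ and preserves the required form. After $2(q-1)$ blocks, the groups are the sign classes, and they are strictly ordered by $\tau$.

**Part 2. Merging.** Complete $\tau$ to linear coordinates. A block with an everywhere active unit can make one coordinate constant. So $k-1$ blocks put the groups on a line with coordinate $t=\tau$.

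Collapse the leftmost group to its rightmost point $c$ by $t\mapsto t+\sigma(c-t)$. Choose $c'>c$ to the left of all other groups. If a later group has the same label, move $c$ onto a point of that group by $t\mapsto t+\lambda\sigma(c'-t)$, and repeat. Otherwise all remaining points have the other label, and $t\mapsto t-\sigma(t-c')$ collapses them to $c'$. This part uses at most $k-1+2q$ blocks. ∎

**Proposition 1.** *Let $w\ge2$. Every region satisfies $L_w(P,N)=O(N)$. If $P$ is polyhedral and $w>\rho$, then $L_w(P,N)$ is bounded.*

*Proof.* For the first claim, which is known, project the data injectively to a line and separate consecutive points by thresholds. Apply lemmas 1–3 with $k=1$ and $X=\emptyset$. An affine output separates the two resulting points.

For the second claim, the signs of the defining hyperplanes determine the label, and these functions factor through a linear map to $\mathbb R^{w-1}$. Apply the same lemmas with $k=w-1$. The number of sign vectors is independent of $N$. ∎

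### 3.2 Main Result

**Theorem 3.** *Suppose $P$ has a peeling of length $J$ that uses at most $d\ge1$ covering hyperplanes in each piece. Then $L_n(P,N)=O(J^2d^{\,n-1})$, with a constant depending only on $n$.*

*Proof.* Assume the data avoid all cutting and covering hyperplanes. Before step $j$, the current set will consist of distinct labelled points of two kinds:

- the original points in $\{\ell_1>0,\dots,\ell_{j-1}>0\}$, which have not moved;
- at most $2(j-1)$ *stored* points, onto which all other data have been mapped with their labels preserved.

**Part 1. The cut.** Perturb $\ell_j$ to a nonconstant affine function $\ell$ that is nonzero at every current point and preserves all nonzero signs of $\ell_j$ there. Let $Y$ and $X$ be the current points with $\ell<0$ and $\ell>0$, respectively.

The original points in $Y$ lie in $R_j$. Their labels are determined by the signs of the functions $a_i$ defining the covering hyperplanes, because each sign cell in $R_j$ is convex and misses $\Gamma$.

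Choose $v$ close to $v_j$ so that $\dot\ell(v)\ne0$ and $v$ is not parallel to the difference of two current points. Perturb the $a_i$ so that $\dot a_i(v)=0$, no $a_i$ vanishes at a point of $Y$, and their signs at the original points are unchanged.

There is a linear function $\xi$ that vanishes at $v$ and is injective on $Y$. For each stored point $z\in Y$, add the functions $\xi-\xi(z)\pm\varepsilon$, with $\varepsilon$ small enough to isolate $z$. The enlarged family determines all labels on $Y$. All its functions are constant along $v$, and the added hyperplanes are mutually parallel. Hence it has $O(Jd^{\,n-1})$ sign vectors.

**Part 2. The collapse.** One push along $v$ fixes $X$ and maps $Y$ injectively into $\{\ell=0\}$. It preserves the values of the whole family. Apply lemma 3 in this hyperplane, and implement its blocks by lemma 2 with $t=-\ell$. Using $O(Jd^{\,n-1})$ pushes, this turns $Y$ into at most two stored points, disjoint from $X$, and fixes $X$.

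At step $J$ we have $X=\emptyset$. At most two points remain, one for each label, and an affine output classifies them. ∎

## 4 Limit of the Peeling Process

### 4.1 Model Description

Let $P$ be polyhedral. For $v\neq0$, let $B_v$ be the union of the walls not parallel to $v$. Only finitely many different sets $B_v$ occur. For an open polyhedron $U$, define

$$T(U)=\bigcap_{v\ne0}\operatorname{int}\operatorname{conv}(U\cap B_v),\qquad U_0=\mathbb R^n,\quad U_{k+1}=T(U_k).\tag{4.1}$$

The operator $T$ is monotone and satisfies $T(U)\subset U$. The closed convex hull of finitely many polyhedra is a polyhedron, so $T(U)$ is an open polyhedron.

**Lemma 4.** *If some $U_k$ is empty, then $P$ is peelable.*

*Proof.* Proceed through the rounds of (4.1). In round $r$, for each distinct $B_v$, list nonzero affine functions whose nonnegativity defines $\overline{\operatorname{conv}}(U_r\cap B_v)$, and attach the direction $v$ to each. Use $-1$ if the hull is empty.

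Each resulting piece (2.1) is an open subset of $U_r$ that misses $B_v$. So its part of $\Gamma$ is covered by hyperplanes parallel to $v$. After the round, the set where all listed functions are positive is $U_{r+1}$. When this is empty, append $-1$. ∎

If the process does not stop, the polyhedra $U_k$ might have more and more facets. Choosing witnesses by Carathéodory's theorem would then use exponentially many points for $k$ rounds, and would give only a logarithmic depth bound. We will replace the $U_k$ by polyhedra with a bounded number of facets.

### 4.2 Preliminaries

Consider the following general iteration. Let $C_0$ and finitely many $G_i$ be polyhedral cones in $\mathbb R^{n+1}$. Let $\mathcal B$ be a nonempty family of nonempty sets of indices, and put

$$C_{k+1}=\bigcap_{B\in\mathcal B}\ \sum_{i\in B}(G_i\cap C_k).\tag{4.2}$$

The cones $C_k$ are polyhedral and decreasing. Call a linear subspace $E$ *inner* if $C_k\cap E$ spans $E$ for every $k$. For such $E$, write

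$$K(E)=\bigcap_k(C_k+E).$$

**Lemma 5.**

(a) *If $A,A'$ are cones and $A\cap A'\cap E$ spans a subspace $E$, then $(A\cap A')+E=(A+E)\cap(A'+E)$.*

(b) *If $A_k$ are decreasing closed cones and a linear map $\varphi$ satisfies $A_0\cap\ker\varphi=\{0\}$, then $\bigcap_k\varphi(A_k)=\varphi(\bigcap_kA_k)$.*

(c) *If $E$ is inner and $S\subset K(E)$, then $E+\operatorname{span}S$ is inner.*

*Proof.* (a) Suppose $a+e=a'+e'$, with $a\in A$, $a'\in A'$ and $e,e'\in E$. Write $e-e'=p-p'$ with $p,p'\in A\cap A'\cap E$. Then $a+p=a'+p'$ belongs to $A\cap A'$ and differs from $a+e$ by an element of $E$. The other inclusion is immediate.

(b) We have $\|x\|\le c\|\varphi(x)\|$ on $A_0$ for some $c$. Thus preimages of a fixed point, chosen in $A_k$, have a convergent subsequence.

(c) For each $k$, every element of $S$ differs by an element of $E$ from a point of $C_k\cap(E+\operatorname{span}S)$. ∎

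For inner $E$, the lineality spaces of $C_k+E$ decrease, so they are eventually equal to a subspace $\bar E\supset E$. It is inner by lemma 5(c), and $C_k+\bar E=C_k+E$ for large $k$. Call $E$ *stable* if $\bar E=E$. Thus $\bar E$ is always stable and $K(\bar E)=K(E)$. If an inner subspace $E'$ lies in a stable subspace $E$, then $\bar E'\subset E$.

**Lemma 6.** *The cone $K(E)$ is polyhedral for every inner subspace $E$.*

*Proof.* It suffices to treat stable $E$, which we do by induction on $\dim E$.

The spans of $G_i\cap C_k\cap E$ are eventually equal to an inner subspace $E_i\subset E$. Choose $k_1$ so that, for $k\ge k_1$, these spans have stabilized, $C_k+E_i=C_k+\bar E_i$ for all $i$, and $(C_k+E)/E$ is pointed. Below, $k\ge k_1$.

Put $H_{ik}=(G_i\cap C_k)+E$ and $H_i=\bigcap_kH_{ik}$. Since $C_{k+1}\cap E$ spans $E$, lemma 5(a) gives

$$C_{k+1}+E=\bigcap_{B\in\mathcal B}\sum_{i\in B}H_{ik}.\tag{4.3}$$

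**Part 1.** We find polyhedral cones $Z_i$, independent of $k$, such that

$$H_i\subset Z_i,\qquad Z_i\cap(C_k+E)\subset H_{ik}.\tag{4.4}$$

By lemma 5(a),

$$A_{ik}:=(G_i\cap C_k)+E_i=(G_i+E_i)\cap(C_k+E_i),$$

and $H_{ik}=A_{ik}+E$.

*Case 1: $\bar E_i=E$.* Then $C_k+E_i=C_k+E$, so $H_{ik}=(G_i+E)\cap(C_k+E)$. Take $Z_i=G_i+E$.

*Case 2: $\bar E_i\ne E$.* By induction, $K(E_i)=K(\bar E_i)$ is polyhedral. The definition of $E_i$ gives $A_{ik}\cap E=E_i$. Apply lemma 5(b) to the cones $A_{ik}/E_i$ and the quotient map $\mathbb R^{n+1}/E_i\to\mathbb R^{n+1}/E$. We obtain

$$H_i=\big((G_i+E_i)\cap K(E_i)\big)+E.$$

This cone is polyhedral, so take $Z_i=H_i$.

**Part 2.** Define

$$Z=(C_{k_1}+E)\cap\bigcap_{B\in\mathcal B}\ \bigcup_{i\in B}Z_i.$$

This is a finite union of polyhedral cones and contains $E$. We show that it generates $K(E)$.

Suppose $z\in Z$ lies in $C_k+E$. By (4.4), every $B$ contains an index $i$ with $z\in H_{ik}$. Hence $z\in C_{k+1}+E$ by (4.3). Induction gives $Z\subset K(E)$.

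Conversely, all $H_{ik}/E$ lie in the pointed cone $(C_{k_1}+E)/E$. Lemma 5(b) therefore applies to the addition map on their products. With (4.3), it gives

$$K(E)\subset\sum_{i\in B}H_i\qquad(B\in\mathcal B).$$

Each $H_i$ is contained in $K(E)$. Let $x$ represent an extreme ray of $K(E)/E$. In a decomposition $x=\sum_{i\in B}h_i$ with $h_i\in H_i$, some $h_i$ must be a positive multiple of $x$ modulo $E$. Then $x\in H_i\subset Z_i$. This holds for every $B$, so $x\in Z$.

A closed pointed cone is generated by its extreme rays. Thus $Z$ generates $K(E)$, which is therefore polyhedral. ∎

### 4.3 Main Results

**Theorem 4.** *For the iteration (4.2), the set $\Lambda=\bigcup_kC_k^*$ is a finite union of relative interiors of polyhedral cones.*

*Proof.* We prove this for $\Lambda\cap E^\perp$, for every inner $E$, by downward induction on $\dim E$. The theorem is the case $E=\{0\}$.

The convex cone $\Lambda\cap E^\perp=\bigcup_k(C_k+E)^*$ has dual $K(E)$. So its closure is $K(E)^*$, which is polyhedral by lemma 6. A convex set contains the relative interior of its closure.

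Choose finitely many generators $z_j$ of $K(E)$. A point on the relative boundary of $K(E)^*$ vanishes at some $z_j$ on which $K(E)^*$ does not vanish identically. Such a $z_j$ is outside $E$. Therefore

$$\Lambda\cap E^\perp=\operatorname{ri}K(E)^*\ \cup\ \bigcup_{z_j\notin E}\big(\Lambda\cap(E+\mathbb Rz_j)^\perp\big).$$

The larger subspaces are inner by lemma 5(c), so induction applies. ∎

**Definition 4.** A *cage* for $P$ is a family of nonempty open polyhedra

$$V_s=\operatorname{int}\{x:\ g_j(x)+s\,g_j'(x)\ge0,\ \ j=1,\dots,q\},\qquad s>0,$$

with fixed affine functions $g_j,g_j'$, such that for every $s>0$ there is $s'>0$ with $V_{s'}\subset T(V_s)$.

**Theorem 5.** *A polyhedral region has a cage if and only if every $U_k$ is nonempty.*

*Proof.* Given a cage, monotonicity of $T$ shows inductively that each $U_k$ contains some $V_s$.

Conversely, suppose that all $U_k$ are nonempty. From some index $k_0$ onward, the same walls $F_i$ meet $U_k$. For a nonempty convex set $S$, let $\widehat S$ be the closed cone generated by $S\times\{1\}$. This operation preserves finite intersections of sets whose relative interiors meet. It turns the convex hull of finitely many sets with polyhedral closures into the sum of their cones. Consequently $C_k=\widehat U_{k_0+k}$ satisfies (4.2), with $G_i=\widehat F_i$ and with $\mathcal B$ recording which of these walls belong to each $B_v$.

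Here $\Lambda$ is the set of affine functions that are nonnegative on some $U_k$. By theorem 4, it is a finite union of sets of the form

$$O=\Big\{\sum_{j=1}^r\lambda_jg_j:\ \lambda_1,\dots,\lambda_r>0\Big\}.$$

For each such set put $g'=\sum_jg_j$. Define $V_s$ using all the functions $g_j+sg'$, from all these sets.

Each $g_j+sg'$ belongs to $\Lambda$, so each $V_s$ contains some $U_k$. In the other direction,

$$\sum_j\lambda_jg_j=\sum_j\Big(\lambda_j-\frac{s\sum_i\lambda_i}{1+rs}\Big)(g_j+sg').$$

Thus any fixed element of $\Lambda$ is nonnegative on $V_s$ for all sufficiently small $s$. Applying this to the finitely many inequalities defining $U_k$ shows that $V_s\subset U_k$ for small $s$.

Given $s$, choose $k$ with $U_k\subset V_s$, and then $s'$ with $V_{s'}\subset U_{k+1}$. We get $V_{s'}\subset T(U_k)\subset T(V_s)$. ∎

**Lemma 7.** *If $P$ has a cage, there is a constant $b$ with the following property. For every $k$, there are nonempty sets $X_0,\dots,X_k$, each consisting of at most $b$ points on walls, such that*

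$$X_{r+1}\subset\operatorname{int}\operatorname{conv}(X_r\cap B_v)\qquad(0\le r<k,\ v\ne0).\tag{4.5}$$

*Proof.* Choose parameters with $V_{s_{r+1}}\subset T(V_{s_r})$. The set $V_{s_k}$ meets a wall, since $T(V_{s_k})\ne\emptyset$. Let $X_k$ be one point of this intersection.

Suppose $X_{r+1}\subset V_{s_{r+1}}$ has been chosen. For each wall $F$, the set $F\cap V_{s_r}$ is defined within the hyperplane of $F$ by a bounded number of strict inequalities. Replace each "$>0$" by "$\ge\varepsilon$" and intersect with $[-1/\varepsilon,1/\varepsilon]^n$. The resulting polytopes increase to $F\cap V_{s_r}$ as $\varepsilon\downarrow0$. Their numbers of vertices are bounded independently of $r$, $k$ and $\varepsilon$.

Let $X_r$ consist of all these vertices, over all walls. An interior point of a convex hull is interior to the hull of a finite subset. Since $X_{r+1}$ is finite and there are finitely many $B_v$, condition (4.5) holds for small $\varepsilon$. ∎

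## 5 Lower Bounds

### 5.1 Preliminaries

Fix a width $w$ and a depth $L$. The network has $W=O(L)$ parameters. For an activation pattern $\pi\in\{0,1\}^{wL}$, let $f_\pi$ be the affine function obtained by replacing each ReLU by zero or the identity according to $\pi$. Its coefficients are polynomials in the parameters.

Call a network *regular* if all its weight matrices have full rank and no $f_\pi$ is identically zero. Regular networks are dense. Classification of a finite set is an open condition, so we may always use regular networks.

Let $\mathcal H$ be the closure of the set of tuples $(f_\pi/\|f_\pi\|)_\pi$ of regular networks, where the norm is the Euclidean norm of the coefficients. This is a compact semialgebraic set of dimension at most $W$. Every component $h_\pi$ of a tuple $h\in\mathcal H$ is a nonzero affine function.

The next lemma is a dimension count in the spirit of Sontag (1997).

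**Lemma 8.** *Let $S_1,\dots,S_N\subset\mathbb R^n$ be irreducible real algebraic sets, and let $A_i\subset S_i$ be Zariski dense. Call $p_i\in S_i$ exceptional for $h\in\mathcal H$ if some $h_\pi$ vanishes at $p_i$ but not on all of $S_i$. There are points $p_i\in A_i$ such that, for every $h\in\mathcal H$, at most $W$ of them are exceptional.*

*Proof.* For fixed $h$, the exceptional points form a proper algebraic subset of $S_i$, which has smaller dimension. Fix $W+1$ indices. The pairs $(h,(p_i)_i)$ for which all those indices are exceptional form a semialgebraic set of dimension at most

$$W+\sum_i\dim S_i-(W+1)<\dim\prod_iS_i.$$

Project to $\prod_iS_i$ and take the union over the choices of indices. Zariski closure preserves semialgebraic dimension, so the result lies in a proper algebraic subset. It cannot contain the Zariski dense set $\prod_iA_i$. ∎

We use this lemma with the following limit. Suppose $L_w(P,2N)\le L$ and $p_1,\dots,p_N\in\Gamma$. For each integer $\nu\geq1$, choose a $*$-point and an $o$-point within $1/\nu$ of each $p_i$. Take a regular network classifying these points. Its output has a zero $p_i^\nu$ between the $i$th pair.

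Pass to a subsequence on which the activation pattern $\pi_i$ of each $p_i^\nu$ is constant and the normalized tuples converge to some $h\in\mathcal H$. A pattern has entry $1$ exactly when the preactivation is positive. Then

$$h_{\pi_i}(p_i)=0\qquad(i=1,\dots,N).\tag{5.1}$$

**Proposition 2.** *If $P$ is not polyhedral, or if it is polyhedral and $w<\rho$, then $L_w(P,N)=\Omega(N)$.*

*Proof.* **Case 1.** If $P$ is not polyhedral, the Zariski closure of $\Gamma$ has an irreducible component $S$ contained in no hyperplane. The set $S\cap\Gamma$ is Zariski dense in $S$. Choose $W+1$ points in it by lemma 8. If $L_w(P,2(W+1))\le L$, then (5.1) makes all of them exceptional, a contradiction.

**Case 2.** Choose $w+1$ walls with independent normals. By lemma 8, choose $W+1$ points on each, taking $S_i$ to be the hyperplane of the wall. Suppose $L_w(P,2(w+1)(W+1))\le L$.

Each chosen wall has a nonexceptional point, so by (5.1) its hyperplane is the zero set of some $h_\pi$. However, all $\dot f_\pi$ lie in the row space of the first weight matrix. They span at most $w$ dimensions, and the same holds for their normalized limits. This is a contradiction.

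In both cases, $O(L)$ points suffice to rule out depth $L$. ∎

### 5.2 Main Result

**Theorem 6.** *If a polyhedral region $P$ has a cage, then $L_n(P,N)=\Omega(N)$.*

*Proof.* Fix $L$, and put $M=nL$ and $k=W+M+1$. Take $X_0,\dots,X_k$ from lemma 7, treating points of different levels as separately indexed. Condition (4.5) survives small movements of the points within their walls. We may therefore also impose the conclusion of lemma 8, with each $S_i$ the hyperplane of the relevant wall.

Suppose that $L_n(P,2b(k+1))\le L$, and form the limit (5.1).

**Part 1. The first inactive unit.** We use the observation, which underlies the lower bound of Hanin & Sellke (2017), that an inactive unit loses a direction at width $n$.

Number the hidden units $1,\dots,M$, layer by layer. For a regular network, let $z_j$ be the preactivation of unit $j$ when all ReLUs in earlier layers are replaced by the identity. The $n$ functions $z_j$ belonging to one layer are affine coordinates on $\mathbb R^n$. Let $u_j$ be a unit vector along which only $z_j$, among these coordinates, changes.

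If a point $x$ has pattern $\pi$, whose first zero is in position $j$, then

$$z_i(x)>0\ \ (i<j),\qquad z_j(x)\le0,\qquad \dot f_\pi(u_j)=0.$$

For the all-ones pattern, the same statement holds with $j=M+1$, $z_{M+1}\equiv-1$, and $u_{M+1}$ a unit vector in $\ker\dot f_\pi$.

Pass to a further subsequence so that $z_j/\|z_j\|\to\ell_j\ne0$ and $u_j\to v_j\ne0$. Every chosen point $p$ now has an index $j(p)$ with

$$\ell_i(p)\ge0\ \ (i<j(p)),\qquad \ell_{j(p)}(p)\le0.\tag{5.2}$$

If $p$ is nonexceptional, the function in (5.1) defines the hyperplane of its wall. Its linear part vanishes at $v_{j(p)}$. Hence

$$p\notin B_{v_{j(p)}}.\tag{5.3}$$

**Part 2. Counting levels.** Let $j_r\in\{1,\dots,M+1\}$ be the least index $j$ for which $\ell_j$ is not positive on all of $X_r$. Since $X_{r+1}\subset\operatorname{conv}X_r$, we have $j_{r+1}\ge j_r$.

Suppose $r<k$ and $X_r$ contains no exceptional point. Take $p\in X_r\cap B_{v_{j_r}}$. By (5.2), $j(p)\ge j_r$, and (5.3) excludes equality. Thus $\ell_{j_r}(p)\ge0$.

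A nonzero affine function that is nonnegative on a set is positive on the interior of its convex hull. By (4.5), $\ell_{j_r}$ is therefore positive on $X_{r+1}$, and so $j_{r+1}>j_r$.

At most $W$ levels contain an exceptional point, and there can be at most $M$ strict increases. Hence $k\le W+M$, a contradiction. We have proved

$$L_n\big(P,\ 2b(W+nL+2)\big)>L.$$

Since $W=O(L)$, the theorem follows. ∎

*Proof of theorem 1.* Theorem 3 handles peelable regions, and proposition 1 gives $O(N)$ in all cases. Suppose $P$ is not peelable. If it is not polyhedral, apply proposition 2. Otherwise lemma 4 shows that every $U_k$ is nonempty, and theorems 5 and 6 give $\Omega(N)$. ∎

*Proof of theorem 2.* Propositions 1 and 2 cover everything except polyhedral regions with $w=\rho$. In that case $L_w(P,N)=L_w(P',N)$ for the base $P'$, because the projection to the base and a linear section of it can be absorbed in the first layer. Apply theorem 1 to $P'$. ∎

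**Corollary 1.** *For a polyhedral region, the following are equivalent: it is peelable; some $U_k$ is empty; it has no cage. These conditions are decidable when the region is given by rational hyperplanes and a list of chambers.*

*Proof.* Lemma 4 and theorem 5 give two of the implications. Theorems 3 and 6 show that a peelable region has no cage.

For the decision procedure, alternate between computing the next $U_k$ and testing for a cage with the next value of $q$. For fixed $q$, the existence of a cage is a first-order sentence over the reals, since Carathéodory's theorem expresses the convex hulls. Such sentences are decidable (Tarski, 1951). By theorem 5, exactly one search succeeds. ∎

## 6 Applications

### 6.1 Convex Polytopes and Products

**Proposition 3.** *An open convex polytope $P\subset\mathbb R^n$ with $d$ facets satisfies $L_n(P,N)\le\lceil(d-1)/(n-1)\rceil$.*

*Proof.* Write $P=\{a_1>0,\dots,a_d>0\}$. By repeating inequalities, assume $d=(n-1)L+1$. On the given data, all $a_i$ are positive at each $*$-point and some $a_i$ is negative at each $o$-point. Perturb the functions, preserving these properties, so that any $n$ of their linear parts are independent.

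Use the units $a_1,\dots,a_{n-1}$ and $a_n+\lambda\sum_{i<n}a_i+c$, with $c$ large enough to keep the last one active. Followed by an affine map, this layer computes

$$(a_1,\dots,a_n)\mapsto\Big(\sigma(a_1),\dots,\sigma(a_{n-1}),\ a_n-\lambda\sum_{i<n}\sigma(-a_i)\Big).$$

It fixes the points at which $a_1,\dots,a_{n-1}\ge0$. For large $\lambda$, it sends all other data points into $\{a_n<0\}$. Repeat with $a_n,\dots,a_d$. After $L$ layers, $a_d$ classifies the data. ∎

**Example.** The region $\{x_1\cdots x_n>0\}$ is peelable, with $\ell_1=x_1$, $\ell_2=-1$, and both directions along the first axis. Now consider

$$P=\{x_1\cdots x_n(x_1+\dots+x_n)>0\}.$$

For every $v\ne0$, at least two of its $n+1$ hyperplanes are not parallel to $v$, and their convex hull is $\mathbb R^n$. Thus $T(\mathbb R^n)=\mathbb R^n$. One additional hyperplane has changed the depth at width $n$ from bounded to $\Theta(N)$. At width $n+1$ it is bounded again.

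### 6.2 Polygons

Let $P$ be the interior of a simple polygon with no three vertices collinear. For a vertex $z$ of a convex polygon $Q$, let $K_z$ be the cone generated by $Q-z$.

**Definition 5.** A two-dimensional convex polygon $Q$, whose vertices are vertices of $P$, is a *lock* if the following holds at each of its vertices $z$. The directions of the two edges of $P$ leaving $z$ are either both in $\operatorname{int}K_z$ or both in $-\operatorname{int}K_z$.

**Theorem 7.** *The depth $L_2(P,N)$ is $\Theta(N)$ if $P$ has a lock, and is bounded otherwise.*

*Proof.* We show that a lock exists exactly when every $U_k$ is nonempty. The walls of an edge omit only finitely many of its points, so we may use whole edges in (4.1).

**Part 1.** Let $Q$ be a lock. We claim that $U_k$ contains $\operatorname{int}Q$ and an initial open segment of both edges of $P$ at each vertex of $Q$. This holds for $k=0$. Assume it for $k$, and fix $v$.

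At each vertex of $Q$, at least one of the two edges is not parallel to $v$. So $\overline{\operatorname{conv}}(U_k\cap B_v)$ contains $Q$. Edges pointing into $\operatorname{int}K_z$ begin in its interior. If the edges point into $-\operatorname{int}K_z$, the hull also contains a point of $z-\operatorname{int}K_z$, so $z$ itself is interior. The claim follows for $k+1$.

**Part 2.** Suppose every $U_k$ is nonempty. Then $C=\bigcap_k\overline{U_k}$ is nonempty, compact and convex. Call an edge *live* if it meets every $U_k$. By compactness, for each $v$,

$$C\subset\operatorname{conv}\bigcup\{e\cap C:\ e\text{ is a live closed edge not parallel to }v\}.$$

Every extreme point $z$ of $C$ therefore lies on two nonparallel live edges. It is a vertex of $P$, with edge directions $u_1,u_2$.

Let $K$ be the pointed cone generated by $C-z$. Let $K'$ be a closed pointed cone containing $K\setminus\{0\}$ in its interior. For large $k$, every edge not incident to $z$ meets $\overline{U_k}$ only inside $z+K'$. Taking $v=u_1$ and $v=u_2$ in (4.1), and using that both edges are live, gives

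$$u_1=\alpha u_2+\kappa_1,\qquad u_2=\beta u_1+\kappa_2,$$

with $\alpha,\beta\ge0$ and nonzero $\kappa_1,\kappa_2\in K'$. Hence

$$(1-\alpha\beta)u_1=\kappa_1+\alpha\kappa_2,\qquad(1-\alpha\beta)u_2=\kappa_2+\beta\kappa_1.$$

The right sides are nonzero elements of $K'$. Letting $K'$ decrease to $K$, we find that $u_1,u_2$ are both in $K$ or both in $-K$. In particular, $C$ is two-dimensional.

It remains to exclude a direction on the boundary of $\pm K$. Since no three vertices are collinear, its edge would be a side $zz'$ of $C$. At each of $z$ and $z'$, both edges would then point into the corresponding cone of $C$.

Choose an affine $\ell\ge0$ on $C$ that vanishes there exactly on $zz'$. The edges at $z$ and $z'$ lie in $\{\ell\ge0\}$. Every other edge misses $zz'$, so its intersection with $\overline{U_k}$ lies in $\{\ell>0\}$ for large $k$. Then $U_{k+1}\subset\{\ell>0\}$, contradicting that $zz'$ is live. Thus $C$ is a lock. ∎

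**Corollary 2.** *Among simple polygons with no three vertices collinear, every polygon with at most five edges has bounded depth at width two. Some hexagons require depth $\Theta(N)$.*

*Proof.* Consecutive vertices of a lock cannot be joined by an edge of $P$. So a lock gives a cycle in the complement of the edge graph of $P$. There is no such cycle with at most four vertices in $P$. With five, the lock would use all vertices, and the edges of $P$ would be the crossing diagonals of a convex pentagon.

For the second claim, take a three-pointed star whose three tips span a triangle and whose other three vertices lie inside it. That triangle is a lock. ∎

## 7 Discussion

The point-overlapping mechanism of Huang (2022) extends well beyond convex polytopes, but not to all polygons. Its exact range is the class of peelable regions. Outside that class, the worst-case depth has the same order as memorizing arbitrary labels, even when the region is a fixed hexagon. For a polyhedral region, one additional unit per layer removes this cost.

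The results concern exact classification with unrestricted weights. The constructed weights depend on the data and can be large, and the hard data sets lie very close to the boundary. We have not determined the optimal depth under a prescribed margin or weight bound, or the complexity of deciding peelability. The cage lower bound also uses the zero slope of an inactive ReLU, so it makes no claim about leaky activations.
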